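\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Block Kaczmarz with Inequalities as Damped Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized block Kaczmarz method corrects several linear constraints in each iteration. Briskman and Needell proved that it converges linearly on a mixed system when the equalities are processed in blocks and the inequalities one at a time. This note gives a simpler proof of their theorem, with the same hypotheses and the same rate. We observe that, measured from any feasible point, an inequality step is an equality step damped by a factor $\theta\in[0,1]$. One computation with a linear projector, together with $\theta^2\le\theta$, then covers every step of the method. No separate descent estimate for inequalities and no projection inequality for convex sets is needed.
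\end{abstract}

\maketitle

\section{Introduction}

The method of Kaczmarz~\cite{Kac} solves a linear system by correcting one equation at a time. Strohmer and Vershynin~\cite{SV} showed that a random choice of equation makes the mean squared error decay geometrically. Their analysis was carried over to inequalities by Leventhal and Lewis~\cite{LL} and to blocks of equations by Needell and Tropp~\cite{NT}. Briskman and Needell~\cite{BN} obtained a theorem containing all three results by running the last two arguments side by side. Here we show that one argument is enough.

\subsection{Model and Notation}

Let $A$ be a real $n\times d$ matrix with rows $a_1,\dots,a_n$, and let $b\in\R^n$. We assume that $A$ is \emph{standardized}, meaning that each row is a unit vector. The row indices are split into sets $I_=$ and $I_\le$ of sizes $n_e$ and $n_i$, with corresponding submatrices $A_=$ and $A_\le$. The feasible set
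\begin{equation}\label{eq:system}
S=\{x\in\R^d:\ \ip{a_i}{x}=b_i \text{ for } i\in I_=,\quad \ip{a_i}{x}\le b_i \text{ for } i\in I_\le\}
\end{equation}
is assumed to be non-empty. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. A subscript $\tau$ selects the rows or entries indexed by $\tau$.

The \emph{residual} $r(x)\in\R^n$, written $e(Ax-b)$ in~\cite{BN,LL}, has entries
\[
r(x)_i=\begin{cases}\ip{a_i}{x}-b_i, & i\in I_=,\\ \max\{\ip{a_i}{x}-b_i,\,0\}, & i\in I_\le.\end{cases}
\]
Rates are expressed through a \emph{Hoffman constant}, that is, a number $L>0$ such that
\begin{equation}\label{eq:hoffman}
\dist(x,S)\le L\norm{r(x)}\qquad\text{for all }x\in\R^d.
\end{equation}
Hoffman~\cite{Hof} proved that such a number always exists. It is part of the statement of the theorem, and we use only its defining inequality.

Finally, $B^\dagger$ is the Moore--Penrose pseudoinverse of $B$. By its defining identities, whatever the rank of $B$, the matrix $P=B^\dagger B$ satisfies
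\begin{equation}\label{eq:penrose}
P^T=P=P^2\qquad\text{and}\qquad BP=B.
\end{equation}

\subsection{Simple and Block Kaczmarz}

The simple method of~\cite{LL} selects a row $i$ and performs the update
\begin{equation}\label{eq:simple}
x\ \mapsto\ x-r(x)_i\,a_i.
\end{equation}
The block method, which goes back to Elfving~\cite{Elf}, selects a set $\tau$ of equalities and performs
\begin{equation}\label{eq:block}
x\ \mapsto\ x-A_\tau^\dagger(A_\tau x-b_\tau).
\end{equation}
Needell and Tropp~\cite{NT} tied its speed to the number of blocks and their norms.

\begin{definition}
An \emph{$(m,\beta)$ row paving} of a matrix $B$ is a partition $T$ of its row indices into $m$ blocks, each satisfying $\norm{B_\tau}^2\le\beta$.
\end{definition}

The following result (see~\cite{Tro,NT}) supplies pavings with few blocks. We need it only for Corollary~\ref{cor}.

\begin{proposition}\label{prop:paving}
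There is an absolute constant $C$ such that, for each $\delta\in(0,1)$, every standardized matrix $B$ with $k$ rows has an $(m,1+\delta)$ row paving with $m\le C\delta^{-2}\norm{B}^2\log(1+k)$.
\end{proposition}

\subsection{Contribution}

We reprove the main result of~\cite{BN}, stated below as Theorem~\ref{thm:main}. We know of two earlier routes to it.

The original proof estimates the block step~\eqref{eq:block} with a projector, as in~\cite{NT}. It estimates the inequality step~\eqref{eq:simple} by expanding a square and controlling the cross term, as in~\cite{LL}. It then averages each estimate and recombines the two.

The shorter route, and the simplest we know, specializes the theory of random projections onto convex sets; see \cite[Theorem~5.4]{LL} and~\cite{Ned,NRP}. One attaches a constraint set $K$ to each block and each inequality. Before averaging, one must
\begin{enumerate}
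\item[(i)] identify \eqref{eq:simple} and \eqref{eq:block} as the nearest-point maps $\Pi_K$ of a half-space and an affine subspace;
\item[(ii)] prove or quote the inequality $\norm{\Pi_Kx-s}^2\le\norm{x-s}^2-\dist(x,K)^2$ for $s\in K$;
\item[(iii)] bound $\dist(x,K)$ from below in terms of the residual.
\end{enumerate}

Our proof starts instead from the identity
\[
r(x)_\tau=\theta A_\tau(x-s),\qquad 0\le\theta\le1,
\]
where $s$ is feasible and $\tau$ is either a block of equalities or a single inequality. Substituted into the update formula, it shows that the step multiplies the error $x-s$ by $I-\theta P$, where $P$ is an orthogonal projector. The sets $K$ and step~(i) disappear, the work of~(ii) is done by $\theta^2\le\theta$, and~(iii) is just the definition of the spectral norm.

The earlier proofs are already elementary, and we reach the same one-step estimate and average it in the standard way. The simplification lies in how that estimate is obtained.

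\subsection{Organization}

Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:double} considers blocks of inequalities, and Section~\ref{sec:examples} gives two examples marking the limits of the argument. Section~\ref{sec:end} records the origins of the ingredients.

\section{Analysis of the Block Method for a Mixed System}\label{sec:main}

The method of Briskman and Needell is as follows. Their version halts once the residual is small. As in their analysis, we study the full sequence of iterates, which that test merely truncates.

\begin{algo}[Block Kaczmarz with inequalities~\cite{BN}]\label{alg}
The input is the system~\eqref{eq:system}, an $(m,\beta)$ row paving $T$ of $A_=$, and a point $x_0$. For $j=1,2,\dots$, obtain $x_j$ from $x_{j-1}$ using fresh random choices:
\begin{itemize}
\item with probability $\beta m/(n_i+\beta m)$, pick $\tau\in T$ uniformly and apply~\eqref{eq:block};
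\item otherwise, pick $i\in I_\le$ uniformly and apply~\eqref{eq:simple}.
\end{itemize}
\end{algo}

\begin{theorem}[{Briskman and Needell \cite[Theorem~2.1]{BN}}]\label{thm:main}
Suppose that $A$ is standardized, $S$ is non-empty, $L$ satisfies~\eqref{eq:hoffman}, and $T$ is an $(m,\beta)$ row paving of $A_=$. For every $x_0\in\R^d$ and every $j\ge1$, the iterates of Algorithm~\ref{alg} obey
\[
\E\,\dist(x_j,S)^2\ \le\ \left(1-\frac{1}{L^2(n_i+\beta m)}\right)^{j}\dist(x_0,S)^2.
\]
\end{theorem}

\begin{remarks}\leavevmode

\noindent\textbf{1.} No rank condition is placed on $A$ or its blocks, and either $I_=$ or $I_\le$ may be empty.

\noindent\textbf{2.} The bound can hold with equality for every $j$; see Section~\ref{sec:examples}.

\noindent\textbf{3.} Standardization serves only to put the algorithm in the form~\eqref{eq:step} below. For any matrix with non-zero rows and any weights $w_\tau\ge\norm{A_\tau}^2$, the same proof gives that iteration the factor $1-1/(L^2\sum_\tau w_\tau)$.
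\end{remarks}

Taking $\delta=1/2$ in Proposition~\ref{prop:paving} gives $\beta m\le 6C\norm{A_=}^2\log(1+n)$, so we also recover the corollary drawn in~\cite{BN}.

\begin{corollary}\label{cor}
For a suitable paving of $A_=$, Theorem~\ref{thm:main} holds with $6C\norm{A_=}^2\log(1+n)$ in place of $\beta m$ in the bound.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give each block of $T$ the weight $w_\tau=\beta$, and regard each inequality as a one-row block of weight $w_\tau=1$. The blocks partition the rows, $\norm{A_\tau}^2\le w_\tau$, and the weights sum to $W=n_i+\beta m$. The pseudoinverse of a unit row is its transpose, so one iteration sends $x$ to
\begin{equation}\label{eq:step}
x'=x-A_\tau^\dagger\, r(x)_\tau\qquad\text{with probability } w_\tau/W.
\end{equation}

Fix $x$, let $s$ be a point of $S$ nearest to $x$, and put $v=x-s$ and $r=r(x)$. For each block $\tau$,
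\begin{equation}\label{eq:key}
r_\tau=\theta A_\tau v\qquad\text{for some }\theta\in[0,1].
\end{equation}
Indeed, take $\theta=1$ for a block of equalities and $\theta=0$ for a satisfied inequality. For a violated inequality, $0<r_i=\ip{a_i}{x}-b_i\le\ip{a_i}{v}$, so take $\theta=r_i/\ip{a_i}{v}$.

With $P=A_\tau^\dagger A_\tau$, it follows that $x'-s=v-\theta Pv$ and $r_\tau=A_\tau(\theta Pv)$. Using in turn~\eqref{eq:penrose}, $\theta^2\le\theta$ and $\norm{A_\tau}^2\le w_\tau$, we get
\begin{equation}\label{eq:descent}
\norm{x'-s}^2=\norm{v}^2-(2\theta-\theta^2)\norm{Pv}^2
\ \le\ \norm{v}^2-\norm{\theta Pv}^2
\ \le\ \norm{v}^2-\frac{\norm{r_\tau}^2}{w_\tau}.
\end{equation}
When we average over $\tau$ the weights cancel, and~\eqref{eq:hoffman} gives
\begin{equation}\label{eq:average}
\E\,\dist(x',S)^2\ \le\ \E\,\norm{x'-s}^2\ \le\ \norm{v}^2-\frac{\norm{r}^2}{W}
\ \le\ \Big(1-\frac1{L^2W}\Big)\dist(x,S)^2.
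\end{equation}
The factor in parentheses is non-negative, as any $x\notin S$ shows. Conditioning on $x_{j-1}$ and inducting on $j$ finishes the proof.
\end{proof}

\section{A Discussion of Blocks of Inequalities}\label{sec:double}

Briskman and Needell also study a double block method, which uses an additional $(m',\beta')$ row paving $T'$ of $A_\le$. It selects a block of $T\cup T'$ with probability proportional to its weight, namely $\beta$ on $T$ and $\beta'$ on $T'$. A block of $T$ is treated as before. For $\tau\in T'$, the method finds the set $\sigma\subseteq\tau$ of inequalities violated by $x$ and moves to
\begin{equation}\label{eq:double}
z=x-A_\sigma^\dagger(A_\sigma x-b_\sigma),
\end{equation}
with $z=x$ if $\sigma$ is empty.

Each row of such a block still satisfies~\eqref{eq:key}, but with its own value of $\theta$. When these values differ, the step can move away from $S$, as we show in Section~\ref{sec:examples}. The remedy in~\cite{BN} is an angle condition. We state it in the form used in their proof.\footnote{The displayed condition in \cite[Definition~3.1]{BN} is written for whole blocks, with $s$ in place of $s-z$. The appendix of that paper uses the angle at $z$, for the violated subset $\sigma$.}

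\begin{definition}\label{def:obtuse}
The paving $T'$ is \emph{obtuse} if, for all $x$ and all $\tau\in T'$ with $\sigma$ non-empty, the point~\eqref{eq:double} satisfies $A_\sigma z=b_\sigma$ and $\ip{x-z}{s-z}\le0$ for every $s\in S$.
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem~3.2]{BN}}]
In the setting of Theorem~\ref{thm:main}, let $T'$ be obtuse in the sense of Definition~\ref{def:obtuse}. Then the double block method satisfies
\[
\E\,\dist(x_j,S)^2\ \le\ \left(1-\frac{1}{L^2(\beta'm'+\beta m)}\right)^{j}\dist(x_0,S)^2.
\]
\end{theorem}

\begin{proof}
Keep $s$, $v$ and $r$ as above. For $\tau\in T'$ put $u=x-z$. Obtuseness gives $\norm{u}^2\le\ip{u}{v}$ and $\norm{r_\tau}^2=\norm{A_\sigma u}^2\le\beta'\norm{u}^2$; both are trivial if $\sigma$ is empty. Hence
\[
\norm{z-s}^2=\norm{v-u}^2\le\norm{v}^2-\norm{u}^2\le\norm{v}^2-\norm{r_\tau}^2/\beta'.
\]
So the conclusion of~\eqref{eq:descent} holds for every block, and we finish as in~\eqref{eq:average} with $W=\beta'm'+\beta m$.
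\end{proof}

\section{Examples}\label{sec:examples}

Our first example shows that the rate in Theorem~\ref{thm:main} is attained. Let $m$, $n_i$ and $\beta$ be positive integers, and take $d=m+n_i$. For $k\le m$, let the $k$th block consist of $\beta$ copies of the equation $y_k=0$. For $k>m$, impose $y_k\le0$. Then
\[
\dist(y,S)^2=\sum_{k\le m}y_k^2+\sum_{k>m}\max\{y_k,0\}^2\le\norm{r(y)}^2,
\]
so we may take $L=1$. Start from $x_0=(0,\dots,0,1)$. The iterate stays at $x_0$ until the last inequality is selected, and from then on it equals $0\in S$. Therefore $\E\,\dist(x_j,S)^2=(1-1/(n_i+\beta m))^j$ for every $j$.

Our second example shows what can happen without a common $\theta$. In $\R^2$, consider
\[
y_2=-2,\qquad y_1\le0,\qquad \tfrac45y_1+\tfrac35y_2\le0,
\]
so that $S=\{(t,-2):t\le0\}$. The point $x=(1,-1)$ has nearest feasible point $s=(0,-2)$. It violates both inequalities, with damping factors $1$ and $1/7$. If the two inequalities form one block, then~\eqref{eq:double} sends $x$ to the origin, and the squared distance to $S$ rises from $2$ to $4$.

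\section{Conclusion and Related Work}\label{sec:end}

The identity~\eqref{eq:key} uses only the feasibility of $s$. Thus, for any fixed $s\in S$, every run of Algorithm~\ref{alg} is also a run of the under-relaxed block Kaczmarz method on the \emph{equations} $Ax=As$, with relaxation parameters determined by the iterates. This is why the computation for equations suffices.

The algorithms and convergence theorems above are due to Briskman and Needell~\cite{BN}. Sampling so that the weights cancel is the idea of Strohmer and Vershynin~\cite{SV}. Comparing with the feasible point nearest to the previous iterate and closing with Hoffman's bound follows Leventhal and Lewis~\cite{LL}. The use of $A_\tau^\dagger A_\tau$ together with the paving bound follows Needell and Tropp~\cite{NT}.

Relaxation parameters for inequalities go back to Agmon~\cite{Agm} and Motzkin and Schoenberg~\cite{MS}, where they are chosen by the user; our $\theta$ appears only in the analysis. The equality in~\eqref{eq:descent} is the classical norm identity for a relaxed projector (see, for instance, \cite[Fact~2.2]{BT}). Linearizing a piecewise linear residual by multipliers in $[0,1]$ is a familiar device for complementarity problems, as in Chen and Xiang~\cite{CX}. We claim only its use to merge the two halves of the proof of Theorem~\ref{thm:main}, which we have not seen elsewhere.

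The random projection analyses of Nedi\'c~\cite{Ned} and of Necoara, Richt\'arik and Patrascu~\cite{NRP} apply to general convex sets, which we do not treat. For blocks of inequalities, Zhang, Haddock and Needell~\cite{ZHN} avoid any angle condition by changing the algorithm, replacing the pseudoinverse with a scaled transpose.

\subsection{Future Work}

Sampling without replacement is raised as an open direction in~\cite{BN}. By the observation above, the error after one sweep in any order is a product of matrices $I-\theta P$ applied to the initial error. The factors $\theta$ depend on the order, however, and we do not know whether this representation leads to a better rate.

\end{document}
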